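# The Limits of Doubly-Competitive Distribution Estimation at Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Competitive distribution estimation compares an estimator's KL loss with that of a genie who knows the distribution but must treat equally frequent symbols alike. Hao and Orlitsky bounded the excess loss by $\tilde O(D_\Phi/n)$, where $D_\Phi$ is the number of distinct multiplicities in a sample of size $n$. This bound can be read off the sample, and is known to be tight for some distributions.

We determine how far it can be improved at *each* distribution, up to factors polylogarithmic in $n$, when the labeling of the symbols is unknown. The answer is $(V+\sqrt{D_\Phi})/n$, where $V$ measures the spread of probabilities among symbols with nearly equal counts. No universally valid sample-based bound is smaller at any distribution, and at every distribution some universally valid bound attains this value. Thus $D_\Phi$ can never be improved beyond its square root.

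A single near-linear-time estimator attains the limit up to one further term, which we show is unavoidable after a slight distortion of any distribution. For the uniform distribution on $n^{1/3}$ symbols, the earlier bound has order $n^{-2/3}$, the best possible bound has order $n^{-5/6}$, and our estimator's actual excess loss is $\tilde O(1/n)$.

## 1 Introduction and Outline

**Setting** Let $p$ belong to the set $\Delta_k$ of distributions over $[k]$. In a sample of $n$ independent draws, let $N_x$ be the multiplicity of symbol $x$. The symbols of multiplicity $\mu$ form a *class*, of size $\Phi_\mu$ and total probability $M_\mu$. The sequence $(\Phi_\mu)$ is the *profile*, and $D_\Phi:=|\{\mu\ge1:\Phi_\mu>0\}|$.

An estimate is *natural* if it is constant on each class. We multiply the excess loss by $n$ and write
$$\mathcal E(p,\hat p):=n\Big(\mathrm{KL}(p\|\hat p)-\min_{q\text{ natural}}\mathrm{KL}(p\|q)\Big).$$

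**Guarantees** A *$\delta$-guarantee* is an estimator $\hat p$ together with a statistic $U\ge1$, both possibly randomized, such that
$$\Pr\nolimits_p\big(\mathcal E(p,\hat p)\le U\big)\ge1-\delta\qquad\text{for every }p\in\Delta_k .$$
Theorem 1 of Hao and Orlitsky [1] is a guarantee with $U=\tilde O(D_\Phi)$. We ask how small $U$ can be at a given $p$, over all estimators and all statistics.

**Previous work** The worst-case excess loss is $\tilde\Theta(\min\{k/n,n^{-1/2}\})$ [2, 3]. The closest result to ours is [4, Theorem 5]. For every estimator and target value $D$, it provides *some* distribution with $D_\Phi=O(D+\log n)$ and excess loss $\Omega(D/n)$. That result limits bounds that are functions of $D_\Phi$. It does not address other statistics or a prescribed distribution.

Against the weaker genie who knows $p$ only up to a permutation, Han, Niles-Weed, Shen, and Wu [5] obtained the worst-case rate $\min\{k/n,n^{-2/3}\}$ up to logarithmic factors; see also [6]. Cohen, Kontorovich, and Wolfer [7] gave sample-based bounds on the total-variation loss, optimal among bounds controlled by their statistic.

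Our square root has a classical analogue: honest confidence balls for a Gaussian mean have squared radius at least of the order of the square root of the dimension [8, 9, 10]. We borrow the reduction to testing from that literature. Here, however, the target is a vector of class probabilities, whose dimension and coordinates both depend on the sample.

**Outline** Section 2 states the results and Section 3 collects tools. Sections 4 to 7 prove the four theorems, and Section 8 proves the corollaries.

## 2 Results

**Conventions** Let $L:=\log n$, with $n$ sufficiently large. We write $a\lesssim b$ for $a\le L^Cb$, and $a\approx b$ if also $b\lesssim a$. A probability is *negligible* if it is at most $e^{-cL^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. Constants do not depend on $k$, $p$, $\delta$, or the estimator. We do not optimize the powers of $L$.

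An estimator that always outputs $p$ has no positive excess loss at $p$. In line with the permutation-robust formulation of [1], we therefore state lower bounds *under random relabeling*: the sample comes from a uniformly random permutation of $p$. Each such bound also holds for some fixed permutation, and it holds for $p$ itself if the procedure is label-invariant.

**Windows and spread** Put $\theta_x:=np_x$, $u_x:=\sqrt{\theta_x}$, and $r_j:=j/L$. For $j\ge j_0:=\lceil L^{10}\rceil$, define the *window*
$$W_j:=\{\mu\in\mathbb N:r_j\le\sqrt\mu<r_{j+1}\},\qquad w_j:=|W_j|=(2+o(1))\,r_j/L\ge L^8 .$$
Multiplicities below $\mu_0:=r_{j_0}^2$ are *small*.

Let $A_j:=\{x:N_x\in W_j\}$ and $K_j:=|A_j|$. Let $D_j$ be the number of distinct multiplicities observed in $W_j$. Let $v_j$ be the variance of $u_x$ for $x$ uniform in $A_j$, with $v_j=0$ if $A_j$ is empty. Define
$$V:=\sum_jD_jv_j,\qquad B:=|\{j:K_j>0\}| .$$
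So $V$ weights each distinct multiplicity by a local variance of the true probabilities, and $B$ counts the occupied windows. By (2) below, $V+B\lesssim D_\Phi$ w.o.p.

The main result is a lower bound at every distribution.

**Theorem 1.** *For every $p\in\Delta_k$, the following hold under random relabeling.*

*(a) Every estimator satisfies $1+\mathcal E_+\gtrsim V$ w.o.p.*

*(b) Every $\delta$-guarantee satisfies*
$$U\gtrsim V+\sqrt{D_\Phi},$$
*except with probability at most $3\delta$ plus a negligible term.*

The estimator and the guarantee may be designed for $p$. The next result uses no knowledge of $p$.

**Theorem 2.** *There is a label-invariant guarantee $(\hat p^\circ,U^\circ)$ with negligible $\delta$, computable in $\tilde O(n)$ arithmetic operations, such that for every $p$, w.o.p.,*
$$\mathcal E(p,\hat p^\circ)\lesssim1+V+B,\qquad U^\circ\lesssim V+B+\sqrt{D_\Phi}.$$

At any one distribution, $B$ can be removed from the bound $U$. Hence Theorem 1(b) is tight everywhere.

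**Theorem 3.** *For every $p^0\in\Delta_k$, there is a label-invariant guarantee, valid on all of $\Delta_k$ with negligible $\delta$, that satisfies $U\lesssim V+\sqrt{D_\Phi}$ w.o.p. under $p^0$.*

The term $B$ cannot be removed throughout a neighborhood. Call $p'$ a *distortion* of $p$ if $\sqrt{np'_x}=\zeta(u_x)$, where on $[0,\sqrt n]$ the function $\zeta(u)-u$ has magnitude and Lipschitz constant $O(1/L)$. A distortion preserves order and ties. It moves each $u_x$ by $o(1)$, whereas the sampling noise on this scale has order one.

**Theorem 4.** *Every $p$ has a random distortion $p'$ on which, under random relabeling, every estimator satisfies $1+\mathcal E_+\gtrsim V+B$ w.o.p. Consequently, on $p'$:*

- *every estimator $\hat p$ satisfies $\mathcal E(p',\hat p^\circ)\lesssim1+\mathcal E(p',\hat p)_+$ w.o.p.;*
- *every $\delta$-guarantee satisfies $U^\circ\lesssim U$, except with probability at most $4\delta$ plus a negligible term.*

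Both extremes occur. The full square-root improvement is available for uniform distributions, and no polynomial improvement is available for Zipf's law with exponent above one.

**Corollary 1.** *If $p$ is uniform on $m$ symbols, then w.o.p.*
$$D_\Phi\approx1+\min\{m,\sqrt{n/m}\},\qquad \mathcal E(p,\hat p^\circ)\lesssim1,\qquad U^\circ\approx\sqrt{D_\Phi}.$$

Taking $m\asymp n^{1/3}$ gives the three rates in the abstract.

**Corollary 2.** *Under random relabeling, every estimator satisfies the following w.o.p.*

*(a) If $\alpha>1$ is fixed, $k\ge n\ge n_0(\alpha)$, and $p_x\propto x^{-\alpha}$, then $\mathcal E/n\gtrsim n^{-\alpha/(\alpha+1)}$.*

*(b) For $2\le m\le\min\{k,n\}$, a fixed log-concave distribution with standard deviation $\Theta(m)$ forces $1+\mathcal E_+\gtrsim\min\{m,n/m\}$.*

Part (a) matches the power-law rate of [1, Corollary 11], and part (b) matches the log-concave bound on $D_\Phi$ in [4]. These rates therefore cannot be improved even by an estimator that is told the exact multiset of probabilities.

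## 3 Preliminaries

### Poisson Sampling

Unless stated otherwise, the proofs take independent $N_x\sim\mathrm{Poi}(\theta_x)$. Let $f_\theta$ denote the Poisson mass function. Conditioning on $\sum_xN_x=n$, an event of probability $f_n(n)\ge1/(3\sqrt n)$, gives the fixed-size model. So w.o.p. statements transfer to that model. An estimator defined only for size $n$ is extended to other sizes by the uniform estimate.

Let $S$ be a sum of independent variables in $[0,b]$, or a Poisson variable with $b=1$. The Chernoff bound gives
$$\Pr\big(|\sqrt S-\sqrt{\mathbb ES}|>t\sqrt b\big)\le2e^{-t^2}.\tag{1}$$
In particular, $1+S\approx1+\mathbb ES$ w.o.p. when $b\lesssim1$. Also, w.o.p.,
$$|\sqrt{N_x}-u_x|\le L-1\quad\text{for all }x.\tag{2}$$
To see this, apply (1) to the at most $n$ symbols with $\theta_x\ge1$, and use $\Pr(N_x\ge t)\le\theta_x/t!$ for the rest. The same argument covers any mean vector with sum $O(n)$.

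### Behavior within a Window

Say that $x$ is *near* $j$ if $|u_x-r_j|\le L$. Each symbol is near at most $3L^2$ windows, and at most $n$ symbols are near any window at all. Put
$$I_{xj}:=\mathbb 1\{x\text{ is near }j,\ N_x\in W_j\},\qquad q_{xj}:=\mathbb EI_{xj},\qquad\kappa_j:=\sum_xq_{xj}.$$
Under (2), $K_j=\sum_xI_{xj}$. Hence w.o.p. $|\sqrt{K_j}-\sqrt{\kappa_j}|\le L$ for all $j$.

**Lemma 1.**

*(i) If $|\sqrt\theta-r_j|\le2L$, then $f_\theta$ varies by at most a constant factor over $W_j$ and its adjacent windows. If $|\sqrt\theta-r_j|=O(1)$, then $f_\theta(W_j)=\Omega(1/L)$.*

*(ii) For adjacent $i,j$, we have $q_{xi}\le Cq_{xj}+n^{-3}$ and $\kappa_i\le C\kappa_j+n^{-2}$.*

*(iii) If $u_x\le r_j\le r_i$ or $r_i\le r_j\le u_x-1/L$, then $q_{xi}\le2q_{xj}$.*

*Proof.* We have $f_\theta(\mu+1)/f_\theta(\mu)=\theta/(\mu+1)$. In (i), the logarithm of this ratio is $O(L/r_j)=O(1/w_j)$. The second claim of (i) follows from Stirling's formula.

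Part (ii) follows from (i), because $q_{xi}$ is negligible when $x$ is near $i$ but not near $j$.

In (iii), we may assume that $x$ is near $i$. Then $x$ is near $j$, $w_i\le2w_j$, and $f_{\theta_x}$ decreases away from $\theta_x$. □

Call $(A_j)_j$ the *assignment*, and call it *regular* if every $x\in A_j$ is near $j$. By (2), it is regular w.o.p. Given a regular assignment, the multiplicities remain independent, and each $x\in A_j$ takes each value in $W_j$ with probability $\Theta(1/w_j)$.

Let $d_j:=\min\{K_j,w_j\}$. By (1), w.o.p. $1+\Phi_\mu\approx1+K_j/w_j$ throughout $W_j$. Therefore, for all $j$,
$$\Phi_\mu\approx K_j/d_j\ \text{ for each nonempty class }\mu\in W_j,\qquad D_j\approx d_j.\tag{3}$$

### The Loss of a Natural Estimator

Let $T_\mu:=nM_\mu$ and $\mathrm{kl}(a,b):=a\log(a/b)-a+b$. Recall that
$$(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a,b)\le(a-b)^2/b .$$
A natural estimator with class masses $\hat M_\mu$ has $\mathcal E=n\,\mathrm{KL}(M\|\hat M)$ [2]. For nonnegative vectors $T,\hat T$ with sums $s,\hat s$,
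$$\sum_\mu\mathrm{kl}(T_\mu,\hat T_\mu)=s\,\mathrm{KL}(T/s\,\|\,\hat T/\hat s)+\mathrm{kl}(s,\hat s).\tag{4}$$
Sums of losses always range over the nonempty classes.

### The Typical Spread

**Lemma 2.** *Let $Q=\sum_{\{x,y\}}h_{xy}(N_x,N_y)$ be a sum over pairs from a set of at most $n$ symbols. Suppose that $h_{xy}(\nu,\nu')=h_{yx}(\nu',\nu)$ vanishes for $\nu>2n$, that $0\le h_{xy}\lesssim1$, and that $\sum_y\mathbb Eh_{xy}(\nu,N_y)\lesssim1$ for all $x,\nu$. Then $1+Q\approx1+\mathbb EQ$ w.o.p.*

*Proof.* Number the symbols in binary, and let $Q_b$ be the sum over pairs that differ in bit $b$. Since $Q\le\sum_bQ_b\le2LQ$, it suffices to treat one $Q_b$. Let $X,Y$ be its two sides.

By (1), w.o.p. $\sum_{y\in Y}h_{xy}(\nu,N_y)\lesssim1$ for all $x\in X$ and all $\nu$. Given such $N_Y$, the variable $Q_b$ is a sum over $X$ of independent terms that are $\lesssim1$. So $1+Q_b\approx1+\mathbb E[Q_b\mid N_Y]$ w.o.p. The conditional mean is in turn a sum over $Y$ of independent terms that are $\lesssim1$. Apply (1) once more. □

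Let $m_j$ and $\sigma_j^2$ be the mean and variance of $u_x$ under the weights $q_{xj}/\kappa_j$, with $\sigma_j=0$ if $\kappa_j=0$. Then
$$\kappa_j^2\sigma_j^2=\sum_{\{x,y\}}q_{xj}q_{yj}(u_x-u_y)^2 .$$
Define the deterministic quantities
$$\gamma_j:=\frac1{(1+\kappa_j)(1+\kappa_j/w_j)},\qquad\bar V:=\sum_j\gamma_j\kappa_j^2\sigma_j^2 .$$

**Lemma 3.** *W.o.p., $1+V\approx1+\bar V$.*

*Proof.* For an occupied window,
$$d_jv_j=\frac{d_j}{K_j^2}\sum_{\{x,y\}\subseteq A_j}(u_x-u_y)^2,$$
and w.o.p. $d_j/K_j^2\approx\gamma_j$. Now use (3), and apply Lemma 2 with $h_{xy}=\sum_j\gamma_jI_{xj}I_{yj}(u_x-u_y)^2$. Its hypotheses hold because $\gamma_j\le1$, $\gamma_j\kappa_j\le1$, and $(u_x-u_y)^2\le4L^2$ in every nonzero term. □

## 4 Proof of Theorem 1

**Proof sketch** Swapping the counts of two symbols in one window leaves the profile unchanged but changes the class probabilities. This yields $V$. For the square root, we show that either $V$ is already comparable to $D_\Phi$, or sparsely populated windows hold enough symbols to account for $D_\Phi$. We then alter a few probabilities so that about $\sqrt{D_\Phi}$ altered symbols land in those windows undetected.

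### Reduction to Symmetric Estimators

Call an estimator or guarantee *symmetric* if it is natural, and its class masses and $U$ depend only on the profile and on private randomness.

Take any $\hat p$, run it on a randomly relabeled sample, and average its output within each class. The resulting estimator $\bar p$ is symmetric, because the relabeled count vector is uniform among those with the observed profile.

**Lemma 4.** *For every $p$, under random relabeling, $\mathcal E(p,\bar p)\le\mathcal E(p,\hat p)+4\mu_0L^2$ w.o.p.*

*Proof.* Condition on the original counts, assumed to satisfy (2), on the relabeled sample, and on the private randomness. Within each class, the symbols are matched to the displayed labels by a uniform bijection $\pi$, independently across classes.

For a label $l$, let $\rho_l:=\hat p_l/\bar p_l$, with $0/0:=1$. These ratios average to $1$ in each class. Unless both losses are infinite,
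$$\mathcal E(p,\bar p)-\mathcal E(p,\hat p)=Z:=\sum_l\theta_{\pi(l)}\log\rho_l .$$
By Markov's inequality, it suffices to prove $\mathbb Ee^{sZ}\le1$ for $s:=1/(4\mu_0)$. We treat one class at a time.

We use negative association of random permutations [12]: if nonnegative functions, all monotone in the same direction, are applied to distinct coordinates of a uniformly permuted vector, then the mean of their product is at most the product of their means.

In a small class, $s\theta_x\le1$. Negative association and Jensen's inequality give $\mathbb E\prod_x\rho_{\pi^{-1}(x)}^{s\theta_x}\le1$.

In any other class, let $\bar\theta$ and $\Delta$ be the mean and range of the $\theta_x$. By (2), $\Delta^2\le20L^2\bar\theta$. Put $\xi_l:=\sqrt{\rho_l}-1$. Since $\log\rho_l\le2\xi_l$ and $\sum_l2\xi_l=-\sum_l\xi_l^2$, the class contributes to $Z$ at most
$$2\sum_l(\theta_{\pi(l)}-\bar\theta)\xi_l-\bar\theta\sum_l\xi_l^2 .$$
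Separate the positive and negative $\xi_l$ by Cauchy–Schwarz, and apply negative association and Hoeffding's lemma to each part. The exponential moment of the class is then at most $\exp\big((s^2\Delta^2-s\bar\theta)\sum_l\xi_l^2\big)\le1$. □

Thus a $\delta$-guarantee $(\hat p,U)$ yields a symmetric guarantee $(\bar p,U+4\mu_0L^2)$ whose failure probability is larger only by a negligible amount. It suffices to prove all lower bounds for symmetric procedures.

### The Cost of Hidden Bits

**Lemma 5.** *Fix multiplicities $N_x$ and numbers $\hat T_\mu\ge0$. Let $G_i$ be disjoint sets of symbols with $N_x\ge\mu_0$, and let $\beta_i$ be independent Bernoulli variables with arbitrary biases. Suppose that $\theta_x=\theta_x^0+\beta_i\Delta_x$ on $G_i$, and that all other means are fixed. Assume that $\theta_x\le2N_x$ whenever $N_x\ge\mu_0$, and that $\sum_{x\in G_i}\Delta_x^2/N_x\lesssim1$ for each $i$. Then, with $T_\mu=\sum_{x:N_x=\mu}\theta_x$, w.o.p.*
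$$1+\sum_\mu\mathrm{kl}(T_\mu,\hat T_\mu)\gtrsim S:=\sum_{\mu\ge\mu_0,\ \Phi_\mu>0}\frac{\operatorname{Var}(T_\mu)}{\mu\Phi_\mu}.$$

*Proof.* Let $b_\mu:=\min\{\hat T_\mu,2\mu\Phi_\mu\}$ and
$$F(\beta):=\Big(\sum_{\mu\ge\mu_0,\ \Phi_\mu>0}\frac{(T_\mu-b_\mu)^2}{\mu\Phi_\mu}\Big)^{1/2}.$$
Since $T_\mu\le2\mu\Phi_\mu$, the lower bound on $\mathrm{kl}$ gives $F^2\le8\sum_\mu\mathrm{kl}(T_\mu,\hat T_\mu)$. Also $\mathbb EF^2\ge S$.

The function $F$ is convex. By Cauchy–Schwarz within each class, its Lipschitz constant $\lambda$ satisfies $\lambda^2\le\max_i\sum_{x\in G_i}\Delta_x^2/N_x\lesssim1$.

Talagrand's inequality [13] states that a convex $\lambda$-Lipschitz function of independent $[0,1]$ variables differs from its median by more than $t\lambda$ with probability at most $4e^{-t^2/4}$. Hence, w.o.p.,
$$\sqrt S\le\operatorname{med}F+4\lambda\le F+(L+4)\lambda .\qquad\square$$

### Swapping Counts

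We now prove part (a). Condition on a regular assignment. In each $A_j$, fix disjoint pairs with
$$\sum_{\text{pairs}}(u_x-u_y)^2\ge K_jv_j .$$
Such pairs exist because a uniformly random maximum matching achieves this on average.

Reveal the unordered multiplicities of each pair, all unpaired multiplicities, and the private randomness. This determines the profile, and hence $\hat T:=n\hat M$.

For a pair with distinct multiplicities, one bit remains hidden: which mean goes with which multiplicity. These bits are independent, and by Lemma 1(i) each has variance $\Omega(1)$. Flipping a bit changes two class totals by $\pm(\theta_x-\theta_y)$, and $(\theta_x-\theta_y)^2/\mu=\Theta((u_x-u_y)^2)$ for $\mu\in W_j$. So Lemma 5 applies, and by (3), w.o.p.
$$S\gtrsim\sum_{j:K_j>0}\frac{d_j}{K_j}\sum_{\text{pairs in }A_j}(u_x-u_y)^2\,\mathbb 1\{N_x\ne N_y\}.$$
Given only the assignment, the right side is a sum of independent terms in $[0,4L^2]$ with mean at least $\frac12\sum_jd_jv_j$. Part (a) follows from (1), (3), and (4).

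### Thin Windows

Call $j$ *thin* if $\kappa_j\le w_j$, and *thick* otherwise. Let $H:=\sum_{j\text{ thin}}\kappa_j$.

**Lemma 6.** *W.o.p., $D_\Phi\lesssim1+H+\bar V$.*

*Proof.* By (1) and (2), the thin windows hold $\lesssim1+H$ symbols w.o.p. It remains to show that $\sum_{j\text{ thick}}w_j\lesssim H+\bar V$.

Fix a thick $j$ and let $J:=\lceil4L^2\rceil$. The windows $j,\dots,j+J$ all have size $(1+o(1))w_j$.

*Case 1: one of these windows is thin.* Let $i$ be the first thin one. Its predecessor is thick, so Lemma 1(ii) gives $w_j=O(\kappa_i)$.

*Case 2: all of them are thick.* Since $|m_i-r_i|\le L$, we have $m_{j+J}-m_j\ge2L$. Hence $m_{i+1}-m_i\ge1/(3L)$ for some $i\in[j,j+J)$. By Jensen's inequality and Lemma 1(ii),
$$(m_{i+1}-m_i)^2\le\frac1{\kappa_{i+1}}\sum_xq_{x,i+1}(u_x-m_i)^2\le O(\sigma_i^2)+\frac1n .$$
So $\sigma_i^2\gtrsim1$. Thickness gives $\gamma_i\kappa_i^2\ge w_i/4$, and therefore $w_j\lesssim\gamma_i\kappa_i^2\sigma_i^2$.

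Each $i$ is chosen by at most $J+1$ indices $j$. Summing over $j$ proves the lemma. □

### An Undetectable Perturbation

**Lemma 7.** *In the fixed-size model, every symmetric $\delta$-guarantee satisfies $U\gtrsim\sqrt H$, except with probability at most $2\delta$ plus a negligible term.*

*Proof.* Since $U\ge1$, we may assume $H\ge1$. Let $P$ be the Poisson law with means $\theta$, and set $\varepsilon:=L^{-6}H^{-1/2}$.

*The perturbation.* For each thin $j$ and each $x$ near $j$, choose $b_{xj}\in\{r_j-1,r_j+1\}$ with $|b_{xj}-u_x|\ge1$. Define
$$\theta_{xj}:=u_xb_{xj},\qquad g_{xj}(\mu):=\varepsilon\,(b_{xj}/u_x)^{\mu-\min W_j},\qquad\eta_{xj}:=\mathbb Eg_{xj}(N_x).$$
Then $g_{xj}=\Theta(\varepsilon)$ on $W_j$. The new mean $\theta_{xj}$ is the geometric midpoint of $\theta_x$ and $b_{xj}^2$, which gives the two identities
$$g_{xj}f_{\theta_x}=\eta_{xj}f_{\theta_{xj}},\qquad g_{xj}^2f_{\theta_x}=\mathbb E[g_{xj}^2]\,f_{b_{xj}^2}.$$
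Sum the second identity over $W_j$ and use Lemma 1(i). This yields $\mathbb Eg_{xj}^2=O(L\varepsilon^2q_{xj})$, even when $W_j$ lies far in the tail of $N_x$.

Put $g_x:=\sum_jg_{xj}$ and $\eta_x:=\mathbb Eg_x$. By Cauchy–Schwarz,
$$\sum_x\mathbb Eg_x^2=O(L^3\varepsilon^2H)=O(L^{-9}),\qquad\eta_x=O(L^{-4}).$$
Independently for each $x$, perform *move $j$*, which sets $\theta'_x:=\theta_{xj}$, with probability $\eta_{xj}$. With the remaining probability, keep $\theta'_x:=\theta_x$. Let $P'$ be the joint law of the moves and of Poisson counts with means $\theta'$. Write $n':=\sum_x\theta'_x\in[n/2,2n]$ and $p':=\theta'/n'$.

*The perturbation cannot be detected.* The likelihood ratio of the counts is
$$\Lambda=\prod_x\big(1+g_x(N_x)-\eta_x\big).$$
For $t:=L^2$ and $Y\ge-\eta_x$, Taylor's theorem gives $(1+Y)^{-t}\le1-tY+O(t^2Y^2)$. Hence $\mathbb E_P\Lambda^{-t}\le2$, and $P(\Lambda<1/2)$ is negligible. For every event $E$ determined by the counts and the private randomness,
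$$P(E)\le2P'(E)+\text{negligible}.\tag{5}$$

*The perturbation forces loss.* Call $x$ *open* if $I_{xj}=1$ for some thin $j$, and $x$ underwent either no move or move $j$. Under $P'$, the number of open symbols is a sum of independent indicators with mean at least $H/2$.

Reveal the counts, the private randomness, the set of open symbols, and the means of all other symbols. The open symbols remain independent. Each has posterior odds $g_{xj}(N_x)/(1-\eta_x)=\Theta(\varepsilon)$ of having moved. Its two possible means differ by $\Delta_x=u_x(b_{xj}-u_x)$, where $1/2\le\Delta_x^2/N_x\le2L^2$. The hypothesis $\theta'_x\le2N_x$ of Lemma 5 holds for open symbols by nearness, and w.o.p. for the others by (2).

Let $E_1$ be the event that $\Phi_\mu\le L^3$ throughout all thin windows. By Lemma 1(i), (1), and (2), it holds w.o.p. under $P$. On $E_1$, the quantity $S$ of Lemma 5 is $\gtrsim\varepsilon$ times the number of open symbols. So on $E_1$, outside a $P'$-negligible event, Lemma 5, (1), and (4) give
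$$\sqrt H\approx\varepsilon H\lesssim1+\frac{n'}n\,\mathcal E(p',\hat p)+\mathrm{kl}(n',n).$$
W.o.p. under $P'$, we have $|(\sum_xN_x)^{1/2}-\sqrt{n'}|\le L$. If also $\sum_xN_x=n$, then $\mathrm{kl}(n',n)=O(L^2)$. In that case, for an absolute constant $C_0$,
$$1+\mathcal E(p',\hat p)\ge2L^{-C_0}\sqrt H .$$

*Conclusion.* Let
$$E:=E_1\cap\Big\{\sum_xN_x=n\Big\}\cap\{U<L^{-C_0}\sqrt H\}.$$
On $E$, outside a $P'$-negligible event, $1+\mathcal E(p',\hat p)>2U\ge1+U$. That is, the guarantee fails for $p'$.

Given $\theta'$ and $\sum_xN_x=n$, the counts are those of $n$ draws from $p'$. Since $f_{n'}(n)\le f_n(n)$, we obtain $P'(E)\le\delta f_n(n)+\text{negligible}$. Apply (5) and divide by $f_n(n)$. □

To prove part (b), discard the event $\mathcal E>U$ and the exceptional event of Lemma 7. Their total probability is at most $3\delta$ plus a negligible term. Part (a) then gives $V\lesssim U$, and Lemmas 3, 6, and 7 give
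$$\sqrt{D_\Phi}\lesssim1+\sqrt H+\sqrt V\lesssim U .$$
This completes the proof of Theorem 1.

## 5 Proof of Theorem 2

**Proof sketch** As in [1, 3], we pool nearby multiplicities. Given the assignment, a symbol's mass function on its window is a known function times a slowly varying exponential. Polynomial approximation, in the spirit of local moment matching [11], then gives bounded and nearly unbiased statistics without sample splitting. We use them both to estimate the probabilities and to estimate $V$.

### Nearly Unbiased Statistics

Fix a window $W=W_j$, and write $a:=\min W$ and $w:=w_j$. For $x$ near $j$, let
$$z_x:=w(\theta_x-a)/a\in[-5,5],\qquad\varphi_x(\mu):=\Pr(N_x=\mu\mid N_x\in W).$$
Note that $|z_x-z_y|=\Theta(|u_x-u_y|/L)$.

**Lemma 8.** *For $s\in\{0,1,2\}$ and $\mu\in W$, there is a function $\psi_{s,\mu}$ on $W$, not depending on $p$, such that $|\psi_{s,\mu}|\lesssim1$ and, for every $x$ near $j$,*
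$$\Big|\sum_{\nu\in W}\varphi_x(\nu)\psi_{s,\mu}(\nu)-w\varphi_x(\mu)z_x^s\Big|\le n^{-3}.$$

*Proof.* Write $w\varphi_x(\nu)=c_xh(\nu)e_x(\nu)$, where
$$h(\nu):=f_a(\nu)/f_a(a),\qquad e_x(\nu):=(\theta_x/a)^{\nu-a}.$$
On $W$, each of $c_x,h,e_x$ is $\Theta(1)$. The forward difference $\nabla$ satisfies $w^s\nabla^se_x=z_x^se_x$.

Consider polynomials $P$ of degree at most $\ell:=\lceil L\rceil$. Let $\|P\|$ be the supremum norm on $[a,a+w+1]$, and let $\langle P,Q\rangle:=w^{-1}\sum_{\nu\in W}P(\nu)Q(\nu)$.

Markov's polynomial inequality gives $\|P'\|\le2\ell^2\|P\|/w$. Hence $|P|\ge\|P\|/2$ on at least $w/(8\ell^2)$ points of $W$, and
$$\|P\|^2\le32\ell^2\langle P,P\rangle,\qquad|w^s\nabla^sP(\mu)|\le(2\ell^2)^s\|P\| .$$
The functional $P\mapsto w^s\nabla^sP(\mu)$ is therefore represented in this inner product by a polynomial $R_{s,\mu}$ with $\|R_{s,\mu}\|\le32\ell^2(2\ell^2)^s$.

Set $\psi_{s,\mu}:=h(\mu)R_{s,\mu}/h$. Its mean under $\varphi_x$ is $c_xh(\mu)\langle R_{s,\mu},e_x\rangle$. On $[a,a+w+1]$, the function $e_x$ is within $e^66^\ell/\ell!=n^{-\omega(1)}$ of its degree-$\ell$ Taylor polynomial at $a$. Since $w\le n$, the mean equals $c_xh(\mu)w^s\nabla^se_x(\mu)$ up to an error $n^{-\omega(1)}$. □

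### The Estimator

For a nonempty small class, use the Good–Turing value $\hat T_\mu:=(\mu+1)\Phi_{\mu+1}+1$.

For a nonempty class $\mu\in W_j$, let $S_s(\mu):=\sum_{x\in A_j}\psi_{s,\mu}(N_x)$. Let $\hat z_\mu$ be $S_1(\mu)/S_0(\mu)$ clipped to $[-5,5]$, or $0$ if the denominator vanishes. Set
$$\hat T_\mu:=\Phi_\mu\,a\,(1+\hat z_\mu/w).$$
The estimator $\hat p^\circ$ is natural, with class masses proportional to $\hat T_\mu$. By (4), $\mathcal E\le\sum_\mu\mathrm{kl}(T_\mu,\hat T_\mu)$.

**Lemma 9.** *W.o.p., the small classes contribute $\lesssim1$ to this sum, and each occupied window $j$ contributes $\lesssim1+d_jv_j$.*

*Proof.* Let $\mu$ be small. By (2), only symbols with $\theta_x\le4\mu_0$ contribute to $T_\mu$ or to $(\mu+1)\Phi_{\mu+1}$. Restricted to those symbols, both are sums of independent terms that are $\lesssim1$. Their means agree, since $\theta f_\theta(\mu)=(\mu+1)f_\theta(\mu+1)$. So (1) gives $|\sqrt{T_\mu}-\sqrt{\hat T_\mu}|\lesssim1$. As $\hat T_\mu\ge1$, it follows that $\mathrm{kl}(T_\mu,\hat T_\mu)\lesssim1$. There are $\lesssim1$ small classes.

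Now condition on a regular assignment, fix an occupied window $j$, and write $K:=K_j$. Let $\bar z$ and $v'_j=\Theta(v_j/L^2)$ be the mean and variance of $z_x$ over $A_j$. Let $\bar z_\mu$ be the mean of $z_x$ over class $\mu$. The upper bound on $\mathrm{kl}$ gives
$$\mathrm{kl}(T_\mu,\hat T_\mu)\le L^2\Phi_\mu(\bar z_\mu-\hat z_\mu)^2.\tag{6}$$
We compare both $\hat z_\mu$ and $\bar z_\mu$ with
$$z^*_\mu:=\frac{\sum_{x\in A_j}\varphi_x(\mu)z_x}{\sum_{x\in A_j}\varphi_x(\mu)}.$$

By Lemma 8 and Hoeffding's inequality, w.o.p. $S_s(\mu)$ differs from $w\sum_x\varphi_x(\mu)z_x^s$ by $\lesssim\sqrt K$. For $s=0$, the latter sum is $\Theta(K)$. Therefore $|\hat z_\mu-z_\mu^*|\lesssim K^{-1/2}$, where clipping covers the case $K\lesssim1$. It follows that $\sum_\mu\Phi_\mu(\hat z_\mu-z^*_\mu)^2\lesssim1$.

Next, write
$$Z_\mu:=\Phi_\mu(\bar z_\mu-z^*_\mu)=\sum_{x\in A_j}\xi_x,\qquad\xi_x:=\mathbb 1\{N_x=\mu\}(z_x-z^*_\mu).$$
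Then $\mathbb EZ_\mu=0$. Since $\varphi_x(\mu)=\Theta(1/w)$,
$$(z^*_\mu-\bar z)^2=O(v_j'),\qquad\tau^2:=\sum_x\mathbb E\xi_x^2=O(Kv'_j/w).$$

We bound $Z_\mu$ by a standard symmetrization. Let $\xi'$ be an independent copy of $\xi$. Hoeffding's inequality for random signs gives, w.o.p.,
$$\Big|\sum_x(\xi_x-\xi'_x)\Big|\le L\Big(\sum_x(\xi_x-\xi_x')^2\Big)^{1/2}.$$
With probability at least $1/2$, independently of $\xi$, both $|\sum_x\xi'_x|\le2\tau$ and $\sum_x\xi_x'^2\le4\tau^2$. Hence $Z_\mu^2\lesssim\sum_x\xi_x^2+\tau^2$ w.o.p.

Summing over $\mu\in W$ gives $\sum_\mu Z_\mu^2\lesssim Kv_j'$. By (3), $\sum_\mu Z_\mu^2/\Phi_\mu\lesssim d_jv_j'$. Together with (6), this proves the lemma. □

Lemma 9 and (3) give $\mathcal E(p,\hat p^\circ)\lesssim1+V+B$.

### Estimating the Spread

In each window, let $\psi_s:=w^{-1}\sum_\mu\psi_{s,\mu}$. Given a regular assignment, $\psi_s(N_x)$ has magnitude $\lesssim1$ and mean within $n^{-3}$ of $z_x^s$. For an occupied window, define
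$$\hat v_j:=\frac1{K_j}\sum_{x\in A_j}\psi_2(N_x)-\Big(\frac1{K_j}\sum_{x\in A_j}\psi_1(N_x)\Big)^2 .$$
With $\epsilon_{sj}:=K_j^{-1}\sum_{x\in A_j}(\psi_s(N_x)-z_x^s)$, we have
$$\hat v_j-v_j'=\epsilon_{2j}-2\bar z\,\epsilon_{1j}-\epsilon_{1j}^2 .$$

Let $\mathcal J$ be any set of occupied windows determined by the assignment. Multiply the last identity by $d_j$ and sum over $\mathcal J$. By Hoeffding's inequality, the linear terms total $\lesssim(\sum_jd_j^2/K_j)^{1/2}\le(\sum_jd_j)^{1/2}$, and each $d_j\epsilon_{1j}^2$ is $\lesssim1$. So w.o.p.
$$\Big|\sum_{j\in\mathcal J}d_j(\hat v_j-v'_j)\Big|\lesssim\sqrt{D_\Phi}+|\mathcal J|.\tag{7}$$

### Final Guarantee

For a sufficiently large absolute constant $C$, let
$$U^\circ:=L^C\Big(1+B+\sqrt{D_\Phi}+\Big(\sum_jd_j\hat v_j\Big)_+\Big).$$
By Lemma 9 and (7), w.o.p. $\mathcal E\le U^\circ\lesssim V+B+\sqrt{D_\Phi}$.

For the running time, expand each $R_{s,\mu}$ in an orthonormal basis of $\ell+1$ polynomials. An occupied window then takes $\tilde O(w_j)$ operations, and the occupied windows have total size at most $n$. The output lists one probability per class. This proves Theorem 2.

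## 6 Proof of Theorem 3

**Proof sketch** In a window with few symbols, we use $p^0$ to guess their probabilities from the window counts $(K_i)$ alone. The positions of the multiplicities within the windows remain unused, so they can check the guesses under any true distribution.

### Checking a Guess

Call $j$ *crowded* if $K_j>w_j$. Since $w_j\ge j/L^2$, the number $B'$ of crowded windows satisfies $B'^2\lesssim\sum_jd_j$. By (3), $B'\lesssim\sqrt{D_\Phi}$ w.o.p.

Keep the estimates of Section 5 for small classes and crowded windows. Elsewhere, set $\hat T_\mu:=\Phi_\mu\tau_j^2$, where the *guess* $\tau_j\in[r_j-L,r_j+L]$ is a function of $(K_i)_i$.

Let $t_j:=w(\tau_j^2-a)/a$. By (6) and Jensen's inequality, the uncrowded windows contribute loss $\lesssim Y$, where
$$Y:=\sum_{j\text{ uncrowded}}\ \sum_{x\in A_j}(z_x-t_j)^2 .$$
Define $\hat Y$ by replacing each summand with $\psi_2(N_x)-2t_j\psi_1(N_x)+t_j^2$. The assignment determines the guesses, and there are at most $\sum_jd_j$ summands. Hoeffding's inequality therefore gives $|\hat Y-Y|\lesssim\sqrt{D_\Phi}$ w.o.p. under every $p$.

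By Lemma 9 and (7), for large $C$ the statistic
$$U:=L^C\Big(1+\sqrt{D_\Phi}+\hat Y_++\Big(\sum_{j\text{ crowded}}d_j\hat v_j\Big)_+\Big)$$
gives a guarantee with negligible $\delta$, and w.o.p. $U\lesssim V+Y+\sqrt{D_\Phi}$. In view of Lemma 3, the next lemma finishes the proof.

### Choosing the Guesses

**Lemma 10.** *There are guesses, depending on $p^0$ only through its multiset of probabilities, such that w.o.p. under $p^0$,*
$$\sum_{j\text{ uncrowded}}\ \sum_{x\in A_j}(u_x-\tau_j)^2\lesssim1+\bar V .$$

*Proof.* All quantities now refer to $p^0$. Every guess below is projected onto $[r_j-L,r_j+L]$. Under (2), this only reduces the errors and makes each squared error at most $4L^2$.

The uncrowded windows with $j<j_0+2L^2$ hold $\lesssim1$ symbols, so any guess will do there. We define guesses for the remaining $j$.

Call a window *heavy* if $\kappa_j\ge L^{-2}$, and *light* otherwise. By Lemma 1(i), a window is heavy whenever $|u_x-r_j|\le1$ for some $x$. From the definition of $\gamma_j$,
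$$\sum_{j:\ L^{-2}\le\kappa_j\le2w_j}\kappa_j\sigma_j^2\lesssim\bar V.\tag{8}$$

*Heavy windows.* Take $\tau_j:=m_j$. W.o.p. every uncrowded window has $\kappa_j\le2w_j$. The total error is thus at most $\sum_x\sum_jI_{xj}(u_x-m_j)^2$, with $j$ ranging as in (8). This is a sum over $x$ of independent terms in $[0,4L^2]$. By (1) and (8), it is $\lesssim1+\bar V$ w.o.p.

*Light windows.* Say that $x$ is *below* $j$ if $u_x<r_j$, and *above* $j$ otherwise. In both cases $|u_x-r_j|>1$. Let $j^-$ and $j^+$ be the closest heavy windows below and above $j$. Set
$$\tau_j:=\begin{cases}m_{j^+}&\text{if }\sum_{i\ge j}K_i\le|\{x:x\text{ is above }j\}|,\\ m_{j^-}&\text{otherwise.}\end{cases}$$
Use $r_j$ if the required window does not exist. A symbol of $A_j$ is *misjudged* if the rule selects the side opposite to its own.

First consider the symbols that are not misjudged. Suppose $x$ is near $j$ and below it. The windows within distance $1$ of $u_x$ are heavy, so $j^-$ exists, $u_x\le r_{j^-}$, and $j-j^-\le L^2$. Lemma 1(iii) gives
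$$\sum_{x\text{ below }j}q_{xj}(u_x-m_{j^-})^2\le2\kappa_{j^-}\sigma_{j^-}^2 .$$
Since $j^-$ has a light neighbor, $\kappa_{j^-}\le1$ by Lemma 1(ii). The same reasoning applies above $j$. Each heavy window is used for at most $2L^2$ light windows with a nonzero contribution. By (8) and (1), these symbols contribute $\lesssim1+\bar V$ w.o.p.

It remains to count the misjudged symbols. If a misjudged $x$ is below $j$, then by counting, some $y$ above $j$ has $N_y<r_j^2$. If $x$ is above $j$, then some $y$ below $j$ has $N_y\ge r_j^2$. Under (2), either case produces a tuple $(x,y,j,i)$ such that:

- $j$ is light, and $x,y$ lie on opposite sides of it;
- $r_j$ lies weakly between $u_y$ and $r_i$;
- $I_{xj}I_{yi}=1$.

Let $Q$ count these tuples. For given $y$ and $j$, at most $L^2+1$ indices $i$ qualify, and each has $q_{yi}\le2q_{yj}$ by Lemma 1(iii). Since $|u_x-u_y|\ge2$,
$$\mathbb EQ\lesssim\sum_{j\text{ light}}\sum_{\{x,y\}}q_{xj}q_{yj}(u_x-u_y)^2=\sum_{j\text{ light}}\kappa_j^2\sigma_j^2\le4\bar V .$$
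Each pair of symbols contributes at most $2$ to $Q$. Light windows have $\kappa_j\le1$, so once one symbol's multiplicity is fixed, the expected number of tuples containing it is $\lesssim1$. Lemma 2 gives $Q\lesssim1+\bar V$ w.o.p. Each misjudged symbol costs at most $4L^2$, which completes the proof. □

## 7 Proof of Theorem 4

We use a hypercube construction in the manner of Assouad.

### The Distortion

Let $J_i:=[10Li,10L(i+1))$ and $k_i:=|\{x:u_x\in J_i\}|$. Call $i\ge L^9$ a *peak* if $k_i\ge1$ and $k_{i\pm1}\le2k_i$.

Start from a nonempty block with $i\ge L^9+2L$, and repeatedly move to a neighbor with more than twice as many symbols. A peak is reached within $\log_2n$ steps. Let $I$ be a largest set of peaks that are congruent modulo $3$. Then the number of nonempty blocks is $\lesssim1+|I|$.

For $i\in I$, let $\chi_i$ equal $1$ within distance $3L$ of $J_i$, vanish beyond distance $4L$, and be linear in between. These functions have disjoint supports, and the support of $\chi_i$ holds at most $5k_i$ symbols. With independent uniform signs $\beta_i$, define
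$$\theta'_x:=\theta_x+u_x\,b(u_x),\qquad b(u):=\sum_{i\in I}\frac{\beta_i\chi_i(u)}{L\sqrt{k_i}} .$$
Draw Poisson counts with means $\theta'$, and let $T'_\mu$ be the corresponding class totals. W.o.p. $|\sqrt{N_x}-u_x|\le L$ for all $x$, and then $B\lesssim1+|I|$.

### The Forced Loss

Given such counts, the signs remain independent, and Lemma 5 applies with one group per support. A class that contains a symbol of $J_i$ lies entirely in $\{\chi_i=1\}$. For such a class,
$$\operatorname{Var}(T'_\mu\mid N)\ge\operatorname{Var}(\beta_i\mid N)\,\frac{\mu\Phi_\mu^2}{2L^2k_i}.$$
These classes hold at least $k_i$ symbols in total. Hence $S\ge(2L^2)^{-1}\sum_{i\in I}\operatorname{Var}(\beta_i\mid N)$.

The posterior variances are independent variables in $[0,1]$. Let $P_\pm$ be the laws of the counts in group $i$ under $\beta_i=\pm1$, and let $\theta^\pm$ be the corresponding means. By Cauchy–Schwarz,
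$$\mathbb E\operatorname{Var}(\beta_i\mid N)=\sum\frac{2P_+P_-}{P_++P_-}\ge\Big(\sum\sqrt{P_+P_-}\Big)^2=e^{-\sum_x\left(\sqrt{\theta_x^+}-\sqrt{\theta_x^-}\right)^2}=e^{-O(L^{-2})}.$$
By (1) and Lemma 5, every symmetric estimator therefore satisfies, w.o.p.,
$$B\lesssim1+\sum_\mu\mathrm{kl}(T'_\mu,n\hat M_\mu).\tag{9}$$

### Fixing the Sample Size

The total $n':=\sum_x\theta_x'$ has mean $n$. By Cauchy–Schwarz within each group, its variance is at most $5n/L^2$. So the event
$$\Big\{|n'-n|\le4\sqrt n/L,\ \ \sum_xN_x=n\Big\}$$
has probability $\Omega(n^{-1/2})$. Condition on it.

This defines a law for $p':=\theta'/n'$ that does not depend on the estimator. Given $p'$, the counts are those of $n$ draws from $p'$. The map
$$\zeta(u):=\sqrt{n/n'}\,\sqrt{u^2+ub(u)}$$
shows that $p'$ is a distortion of $p$, because $|b|\le1/L$, $|b'|\le1/L^2$, and $b$ vanishes on $[0,1]$.

Inequality (9) survives the conditioning, and $\mathrm{kl}(n',n)\le1$. By (4) and Lemma 4, $B\lesssim1+\mathcal E_+$ w.o.p. for every estimator. Theorem 1(a), applied to each $p'$, supplies the term $V$. The two consequences follow from Theorems 1(b) and 2.

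## 8 Proofs of Corollaries 1 and 2

### Uniform Distributions

All observed symbols have the same probability, so $V=0$. By (2), $B\le3L^2$.

If $n/m\le4\mu_0$, then every multiplicity is $\lesssim1$, so $D_\Phi\approx1$. Otherwise, all $m$ symbols fall in at most $3L^2$ windows, each of size $\approx\sqrt{n/m}$. Then (3) gives $D_\Phi\approx\min\{m,\sqrt{n/m}\}$. Theorem 2 and the definition of $U^\circ$ complete the proof of Corollary 1.

### Power-Law and Log-Concave Distributions

Suppose that the points $u_x$ fill an interval of length $R\ge4L$ with consecutive gaps $\Theta(\Delta)$, where $\Delta\le1$. Suppose also that the interval lies above $r_{j_0}$ and that its points are $\Theta(s)$.

Consider a window with $r_j$ in the interval and at distance at least $L$ from both ends. It has $\kappa_j\lesssim1/\Delta$ and $w_j\approx s$. There are $\Omega(\Delta^{-2})$ pairs of points within $O(1)$ of $r_j$ and at least $1$ apart, so Lemma 1(i) gives $\kappa_j^2\sigma_j^2\gtrsim\Delta^{-2}$. Summing over these windows,
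$$\bar V\gtrsim R\min\{1/\Delta,s\}.\tag{10}$$

For part (a), let $m:=n^{1/(\alpha+1)}$ and consider the symbols $x\in[m,2m]$. Here $s$, $R$, and $1/\Delta$ are all $\Theta_\alpha(\sqrt m)$. So (10) gives $\bar V\gtrsim m$.

For part (b), let $s:=\sqrt{n/m}$ and $\varepsilon:=\min\{1,m/s\}$, and take
$$p_x\propto(1+\varepsilon x/m)^2,\qquad x\in[m].$$
This distribution is log-concave. Its nonzero probabilities are within a factor $4$ of one another, so its standard deviation is $\Theta(m)$.

The claim is trivial if $\min\{m,s\}\le L^{10}$. Otherwise, (10) applies with $R=\Theta(\min\{m,s\})$ and $\Delta=\min\{1,s/m\}$. It gives $\bar V\gtrsim\min\{m,n/m\}$.

In both parts, Lemma 3 and Theorem 1(a) yield Corollary 2.
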